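\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ric}{\mathrm{Ric}}

\title{When the jammer must randomize: multistage controller-jammer games
for linear plants over packet-dropping links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ugrinovskii and Langbort gave conditions under which a jammer randomizes in a one-step game against a controller, and left the multistage question open. We answer it for linear plants when the jammer routes each packet through one of finitely many channels, each with its own price. Suppose the costs are smooth, convex and separable, strictly convex in the input and superlinear in the state, and the plant meets a mild range condition. Then, at every stage of every finite horizon, the jammer must randomize on a nonempty open set of states if and only if the most blocking channel is not among the cheapest. For positive definite quadratic costs and an infinite horizon, the value is finite everywhere exactly when a modified Riccati equation is solvable, and the game then has a mean-square stable saddle point. In that case the same criterion for randomization holds for almost all data with fewer inputs than states, but it can fail for a scalar plant. We also treat a cost on switching channels, and give a link with memory on which a jammer with no costs can destabilize the plant only by randomizing.
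\end{abstract}

\section{Introduction and Motivation}\label{Intro}

Linear-quadratic control over a link that loses packets at random is well understood. When losses are independent and acknowledged, the optimal feedback is linear and comes from a modified Riccati equation \cite{Imer,Sche}. Much less is known when an adversary arranges the losses, as in the Denial of Service attacks formulated in \cite{Amin}. In the dynamic game of \cite{Gupta}, the optimal jammer follows a deterministic threshold rule, which an observant controller can recognize.

Langbort and Ugrinovskii \cite{LU12} let the jammer choose among lossy channels, and found a one-step game in which optimal jamming is random. Their most general results are in \cite{UL17}, which extends \cite{UL14}. Theorem~2 of \cite{UL17} is a sufficient condition for a one-step game to have a non-pure saddle point. Theorem~3 adds a converse for a scalar input, two actions and piecewise smooth payoffs. Theorem~4 shows that multistage games with linear plants have saddle points, without deciding whether they are randomized. That paper leaves three questions open.
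\begin{enumerate}[(Q1)]
\item When does the jammer randomize in a multistage game?
\item Must some channel carry a distinct payoff for this to happen?
\item Over an infinite horizon, can the jammer degrade performance while the closed loop stays stable?
\end{enumerate}

Later work has addressed neighbouring problems. These include the choice of the most damaging loss statistics \cite{Casbolt}, scheduling games in which the feedback gain does not depend on packet arrivals \cite{LuQ}, takeover games with mixed strategies \cite{Flip}, and jump linear systems whose transition matrix varies in a polytope \cite{ZAD}. We know of no earlier answer to (Q1)--(Q3).

The obstacle identified in \cite{UL17} is that the multistage value function has no closed form. Our main result, Theorem~\ref{thm.main}, does not need one. For channels with individual prices and smooth convex costs, we show that differentiability of the value function propagates backwards in time, although the recursion maximizes over a finite set of actions. The optimal delivery probability is then continuous in the state, and cannot jump from one channel to the next. Under the growth and range conditions of Assumption~\ref{A2}, this gives a necessary and sufficient condition on the prices alone for a randomization region to exist. It holds at every stage, for any numbers of states, inputs and channels. For this class it settles (Q1) and answers (Q2) positively. For links with memory the answer to (Q2) is negative (Proposition~\ref{prop.memory}).

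For linear-quadratic re-routing games, Theorem~\ref{thm.inf} answers (Q3). Randomization over an infinite horizon is more delicate: it can be necessary for every finite horizon and unnecessary in the limit (Proposition~\ref{prop.lock}). Theorem~\ref{thm.far} excludes this under a condition that holds for almost all data with fewer inputs than states, and it locates randomization regions by a Riccati formula. Theorem~\ref{thm.stealth} extends the stealthiness game of \cite[Section~4.1]{UL17} to all horizons.

Section~\ref{sec.model} describes the games. Section~\ref{sec.finite} treats finite horizons, and Section~\ref{sec.LQ} treats linear-quadratic games. Section~\ref{sec.concl} lists what remains open. The longer proofs are in the Appendix (Section~\ref{sec.app}).

\paragraph*{Notation}
$\mathcal S_{N-1}$ is the set of probability vectors in $\R^N$. A prime denotes transposition, $\partial$ the subdifferential, and $\preceq$ the semidefinite order. We put $\delta_{a,s}=1$ if $a=s$ and $\delta_{a,s}=0$ otherwise.

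\section{Adversarial networked control games}\label{sec.model}

\subsection{The system setup}

We use the multistage model of \cite[Sections 2 and 5]{UL17}. The plant is
\[
x^{t+1}=A_tx^t+b^tB_tu^t,\qquad x^t\in\R^n,\quad u^t\in\R^m,\quad b^t\in\{0,1\}.
\]
The link is in a regime $s^t$ from a finite set $\mathcal F$. At time $t$ the controller chooses $u^t$, and the jammer draws an action $a^t\in\mathcal A=\{1,\dots,N\}$ from a distribution $p^t$. The next regime is $i$ with probability $P^t_{s^ti}(a^t)$, and then $b^t=1$ with probability $q_i^t$. The controller minimizes, and the jammer maximizes,
\[
\E\Big[\sum_{t=0}^{T-1}\big(\sigma^t(x^t,u^t)-g^t(a^t,s^t)\big)+\sigma^T(x^T)\Big].
\]
Both players know $(x^t,s^t)$ and the whole past. As in the saddle-point condition of \cite{UL17}, one vector $p^t$ must serve against all inputs $u^t$. The controller's guarantees below also hold against a jammer that reacts to $u^t$.

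The following assumption is in force throughout.

\begin{assumption}\label{A1}
$\sigma^t(x,u)=\ell_t(x)+r_t(u)$ and $\sigma^T=\ell_T$. The functions $\ell_t,r_t$ are finite, convex and nonnegative, and $r_t$ is strictly convex with $r_t(0)=0$.
\end{assumption}

\subsection{Stage games and forced randomization}

Put $V_T(x,s)=\ell_T(x)$ and
\begin{align}
V_t(x,s)&=\min_u\max_a h_a(u),\label{HJBI}\\
h_a(u)&=\sigma^t(x,u)-g^t(a,s)\nonumber\\
&\quad+\sum_iP^t_{si}(a)\big[q^t_iV_{t+1}(A_tx+B_tu,i)+(1-q^t_i)V_{t+1}(A_tx,i)\big].\nonumber
\end{align}
By backward induction, $h_a$ is jointly convex in $(x,u)$, and strictly convex and coercive in $u$. Hence $V_t(\cdot,s)$ is finite, convex and bounded below. Write $h=(h_1,\dots,h_N)'$.

\begin{definition}
A vector $p\in\mathcal S_{N-1}$ is \emph{optimal} in the stage game at $(t,x,s)$ if $\min_up'h(u)=\min_u\max_ah_a(u)$. An action is optimal if the corresponding unit vector is. Randomization is \emph{forced} if no action is optimal. The set of such $x$ is the \emph{randomization region}.
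\end{definition}

The next lemma is standard convex analysis. It gives the exact form of the one-step conditions of \cite{UL17}, in any dimension and without smoothness.

\begin{lemma}\label{lem.kkt}
Let $h_1,\dots,h_N:\R^m\to\R$ be convex and coercive. Let $u^*$ minimize $\max_ah_a$, and let $\mathcal G$ be the set of actions attaining the maximum at $u^*$. Optimal vectors exist. They are exactly the $p\in\mathcal S_{N-1}$ supported on $\mathcal G$ with $0\in\sum_ap_a\partial h_a(u^*)$. In particular, randomization is forced if and only if $u^*$ minimizes none of the $h_a$, $a\in\mathcal G$.
\end{lemma}

\emph{Proof: }
We have $\min_up'h(u)\le p'h(u^*)\le\max_ah_a(u^*)$, and the two conditions on $p$ say that both inequalities are equalities. Such a $p$ exists because $\partial(\max_ah_a)(u^*)$ contains $0$ and is the convex hull of the sets $\partial h_a(u^*)$, $a\in\mathcal G$ \cite[Chapter D]{HUL}.\hfill$\Box$

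\medskip
Backward induction now shows that $V_t$ is the value of the game starting at time $t$, as in \cite[Theorem 4]{UL17}. Where randomization is forced, every saddle point is non-pure, and any strategy with a deterministic first move guarantees strictly less than $V_t$. This is stronger than the existence of a non-pure saddle point, which may be a mere tie between actions. The randomization region is open, since $V_t$ and the functions $\min_uh_a$ are continuous in $x$.

\subsection{Special cases}

In a \emph{re-routing game} \cite[Section 2.3.1]{UL17}, $\mathcal A=\mathcal F$ and $s^{t+1}=a^t$. The actions are then called channels, and we assume $q_1^t<\dots<q_N^t$. A re-routing game is \emph{priced} if $g^t(a,s)=g^t_a$ does not depend on $s$. Its value does not depend on $s$ either. A reward for using one reserved channel, as in \cite[Section~3.5]{UL17}, is the case where one price is below the others.

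\section{Randomized jamming in finite horizon games}\label{sec.finite}

\subsection{Necessary and sufficient conditions at a given state}\label{sec.env}

Consider a priced game. Fix $t$, suppress it in the data, and write $V=V_{t+1}$.

Let $\bar a$ be the lowest-numbered of the cheapest channels. The least expected price of a delivery probability $\pi\in[q_1,q_{\bar a}]$ is
\[
\gamma(\pi)=\min\{p'g:\ p\in\mathcal S_{N-1},\ p'q=\pi\}.
\]
This function is convex, piecewise affine and strictly decreasing. Call a channel $a\le\bar a$ \emph{efficient} if $g_a=\gamma(q_a)$. List these channels as $1=a_1<\dots<a_k=\bar a$, and put
\[
\pi_j=q_{a_j},\qquad \theta_j=\frac{g_{a_j}-g_{a_{j+1}}}{\pi_{j+1}-\pi_j}.
\]
Then $\gamma$ has slope $-\theta_j$ on $[\pi_j,\pi_{j+1}]$, and $\theta_1\ge\dots\ge\theta_{k-1}>0$. We have $k\ge2$ exactly when $g_1>\min_ag_a$.

For $\pi\in[0,1]$ define
\[
\Psi(x,\pi)=\min_u\{r(u)+\pi V(Ax+Bu)+(1-\pi)V(Ax)\},
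\]
and let $u(x,\pi)$ be the unique minimizer. The damage done by losing this packet is
\[
d(x,\pi)=V(Ax)-V\big(Ax+Bu(x,\pi)\big).
\]

\begin{lemma}\label{lem.env}
Let $V$ be any finite convex function that is bounded below.
\begin{enumerate}[(i)]
\item The function $d$ is continuous, nonnegative and nondecreasing in $\pi$. If $r$ and $V$ are differentiable, $d(x,\cdot)$ takes no positive value twice.
\item The stage game has value $\ell(x)+\max_{\pi_1\le\pi\le\pi_k}[\Psi(x,\pi)-\gamma(\pi)]$. If $\pi$ is a maximizer, then $u(x,\pi)$ and the mixture of neighbouring efficient channels with $p'q=\pi$ form a saddle point.
\item Randomization is forced at $x$ if and only if, for some $j<k$,
\begin{equation}\label{crit}
d(x,\pi_j)<\theta_j<d(x,\pi_{j+1}).
\end{equation}
In that case every optimal $p$ has $\pi_j<p'q<\pi_{j+1}$ and $d(x,p'q)=\theta_j$.
\end{enumerate}
\end{lemma}

\subsection{Existence of randomization regions at every stage}

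Condition (\ref{crit}) involves the unknown function $V_{t+1}$, and it could fail at all states. The main result decides from the data whether it can be met.

\begin{assumption}\label{A2}
All $\ell_t$ and $r_t$ are continuously differentiable, $\ell_t(0)=0$, and $\ell_t(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. The ranges of $A_t$ and $B_t$ have a nonzero vector in common.
\end{assumption}

The range condition holds, for example, if $A_t$ is invertible and $B_t\ne0$.

\begin{theorem}\label{thm.main}
Consider a priced game with finite horizon $T$ under Assumptions~\ref{A1} and~\ref{A2}. The following hold at every stage $t<T$.
\begin{enumerate}[(i)]
\item $V_t$ is continuously differentiable. The maximizer $\pi^*(x)$ in Lemma~\ref{lem.env}(ii) is unique and continuous in $x$.
\item $\pi^*(0)=\pi_k$, and $\pi^*$ takes every value in $(\pi_1,\pi_k]$.
\item The randomization region is the union of the $k-1$ sets
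\[
\mathcal R_j=\{x:\pi_j<\pi^*(x)<\pi_{j+1}\},
\]
each of which is open and nonempty. Hence randomization is forced at some state if and only if $g_1^t>\min_ag^t_a$.
\item Let $m=1$ and let $A_t$ be invertible. Every line parallel to $A_t^{-1}B_t$ contains a point where $\pi^*=\pi_k$, and $\pi^*$ is nonincreasing along both half-lines leaving that point.
\end{enumerate}
\end{theorem}

Thus, when $k\ge2$, no deterministic rule for choosing a channel from the state is optimal at all states. For a scalar plant the sets $\mathcal R_j$ are nested bands around the origin. For $T=1$ and the quadratic costs of \cite{UL14}, condition (\ref{crit}) reduces to inequality (27) of that paper.

\subsection{Is a distinct payoff necessary?}

By Lemma~\ref{lem.env}, randomization is never forced in a priced game with equal prices. Links with memory behave differently. Take
\[
A=\begin{bmatrix}0&-2\\2&2\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad \ell_t(x)=\|x\|^2,\quad r_t(u)=u^2,\quad g^t\equiv0 .
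\]
Let $\mathcal F=\{1,2,3\}$, $q=(1,1,0)'$ and $\mathcal A=\{1,2\}$. From regimes 1 and 3, action $a$ leads to regime $a$. From regime 2, both actions lead to regime 3. Let $s^0=1$.

\begin{proposition}\label{prop.memory}
Against each deterministic jammer strategy, some controller brings the state to zero within three steps, with payoff at most $C\|x^0\|^2$. The constant $C$ depends neither on $T$ nor on the strategy. A jammer that uses independent fair coin tosses obtains at least
\[
4(x^0_1+x^0_2)^2\,(8/5)^{\lfloor (T-1)/2\rfloor}
\]
against every controller.
\end{proposition}

\emph{Proof: }
Call $t$ a decision time if $s^t\ne2$. At such a time the packet is delivered, so $x^{t+1}=(w,\zeta)'$, where $\zeta=(Ax^t)_2$ and the controller chooses $w$ freely. If $a^t=1$, the next decision time is $t+1$ and the next value of $\zeta$ is $2(w+\zeta)$. If $a^t=2$, they are $t+2$ and $4w$.

A controller that can compute $a^t$ makes the next $\zeta$ zero, and then takes $w=0$. This proves the first claim. Against coin tosses, the conditional mean square of the next $\zeta$ is $2(w+\zeta)^2+8w^2\ge\frac85\zeta^2$. Decision times are at most two steps apart, and initially $\zeta=2(x_1^0+x_2^0)$. The second claim follows.\hfill$\Box$

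\section{Linear-quadratic re-routing games}\label{sec.LQ}

In this section the jammer's cost may depend on the current channel.

\begin{assumption}\label{A3}
The game is a re-routing game with time-invariant data and $q_1>0$. The costs are $\sigma^t=x'Qx+u'Ru$ with $Q,R\succ0$, and $\sigma^T=0$. For every $s$, $\min_ag(a,s)=0$.
\end{assumption}

Let $V^T$ be the value with horizon $T$. Since $V^1=x'Qx\ge V^0=0$ and (\ref{HJBI}) is monotone, $V^T$ increases to a limit $V^\infty\le\infty$. The infinite horizon payoff is defined as the upper limit of the finite horizon payoffs.

The modified Riccati map of channel 1 is
\[
\Ric(X)=Q+A'XA-q_1^2A'XB(R+q_1B'XB)^{-1}B'XA .
\]
Put $X_0=0$, $X_T=\Ric(X_{T-1})$, $W_T(x)=x'X_Tx$ and
\[
K_T=-q_1(R+q_1B'X_{T-1}B)^{-1}B'X_{T-1}A .
\]
We will see that $X_T\to X$ whenever $X$ solves
\begin{equation}\label{MARE}
X=\Ric(X),\qquad X\succeq0 .
\end{equation}
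We then write $W$ and $K$ for the limits of $W_T$ and $K_T$, and use these limits when $T=\infty$.

\subsection{Existence of a saddle point and closed-loop stability}

Call a jammer strategy \emph{blind} if, for the given initial pair $(x^0,s^0)$, the vector $p^t$ depends only on the past channels and deliveries. The loss process then has the same law for all controllers, as it would on an ordinary lossy link.

\begin{theorem}\label{thm.inf}
Under Assumption~\ref{A3}, $V^\infty$ is finite everywhere if and only if (\ref{MARE}) has a solution. In that case:
\begin{enumerate}[(i)]
\item $V^\infty$ solves the stationary form of (\ref{HJBI}), and for some constant $C$,
\begin{equation}\label{log}
W(x)-C\log(2+\|x\|)\le V^\infty(x,s)\le W(x).
\end{equation}
\item The infinite horizon game has value $V^\infty$. For each initial pair, the stationary minimizer in (\ref{HJBI}) and a blind jammer strategy form a saddle point.
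\item At this saddle point, $\sum_t\E\sigma^t(x^t,u^t)$ and $\sum_t\E g(a^t,s^t)$ are both at most $W(x^0)$. In particular, $\sum_t\E\|x^t\|^2<\infty$.
\end{enumerate}
\end{theorem}

So the jammer gains the full cost of the worst channel, up to a logarithmic term, and the loop remains mean-square stable.

\subsection{Randomization over an infinite horizon}

Theorem~\ref{thm.main} does not extend to $T=\infty$ without a further hypothesis.

\begin{proposition}\label{prop.lock}
Consider the scalar priced game with $A=4$, $B=Q=1$, $N=2$, $q_2=31/32$, $q_1=q_2-\delta$, $g_1=\delta$ and $g_2=0$. For every sufficiently small $\delta>0$ there is $R\in[1/100,1]$ such that (\ref{MARE}) is solvable, and the first-stage randomization region is nonempty for $2\le T<\infty$ and empty for $T=\infty$.
\end{proposition}

In this example, one delivery followed by two losses returns the state exactly to the jammer's threshold. The next assumption provides a direction in which such returns do not occur.

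\begin{assumption}\label{A4}
Equation (\ref{MARE}) is solvable, and there is $x_\circ\in\ker K$ such that $K\Phi Ax_\circ\ne0$ for every finite product $\Phi$ of the matrices $A$ and $A+BK$, including $\Phi=I$.
\end{assumption}

\begin{lemma}\label{lem.generic}
Fix $q_1>0$ and $1\le m<n$. Assumption~\ref{A4} holds for Lebesgue-almost every $(A,B,Q,R)$ with $Q,R\succ0$ for which (\ref{MARE}) is solvable.
\end{lemma}

When $V$ is replaced by $W$, the functions $u$ and $d$ of Section~\ref{sec.env} become explicit. With $H_\pi=R+\pi B'XB$ and $v=B'XAe$, they are
\[
u^0(e,\pi)=-\pi H_\pi^{-1}v,\qquad d^0(e,\pi)=\pi\,v'H_\pi^{-1}(R+H_\pi)H_\pi^{-1}v .
\]

\begin{theorem}\label{thm.far}
Let Assumptions~\ref{A3} and~\ref{A4} hold, let $T=\infty$, and fix $s$. Form $k,\pi_j,\theta_j$ from the prices $\tilde g_a=g(a,s)+g(1,a)$. There is a sequence $\lambda_\nu\to\infty$ with the following property. If $e\in\R^n$ and $j<k$ satisfy
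\begin{equation}\label{slab}
d^0(e,\pi_j)<\theta_j<d^0(e,\pi_{j+1}),
\end{equation}
then randomization is forced at $(\lambda_\nu x_\circ+e,s)$ for all large $\nu$. The optimal delivery probabilities at these states converge to the unique solution $\pi$ of $d^0(e,\pi)=\theta_j$, and the optimal inputs converge to $u^0(e,\pi)$.

If $\tilde g_1>\min_a\tilde g_a$, the randomization region in regime $s$ has infinite Lebesgue measure.
\end{theorem}

\begin{corollary}\label{cor.inf}
Consider a priced game under Assumption~\ref{A3}, with $T=\infty$ and (\ref{MARE}) solvable.
\begin{enumerate}[(i)]
\item Under Assumption~\ref{A4}, and hence for almost all such data with $m<n$, randomization is forced at some state if and only if $g_1>\min_ag_a$.
\item For any plant, if $g_1>\min_ag_a$ and $Kx\ne0$, then a non-pure saddle point exists at $\lambda x$ for some $\lambda>0$.
\end{enumerate}
\end{corollary}

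\emph{Proof: }
Part (i) follows from Theorem~\ref{thm.far} with $\tilde g_a=g_a+g_1$, and from Lemma~\ref{lem.env} when $k=1$.

For (ii), fix $\pi\in(\pi_1,\pi_2)$. Since $B'XAx\ne0$, some $u$ has $\pi[W(Ax)-W(Ax+Bu)]>u'Ru$. Comparing $u(\lambda x,\pi)$ with $\lambda u$ and using (\ref{log}) gives $d(\lambda x,\pi)\to\infty$. Also $d(0,\pi)=0$. So $d(\lambda x,\pi)=\theta_1$ for some $\lambda$, and there $\pi$ is a stationary point of the concave function $\Psi-\gamma$.\hfill$\Box$

\subsection{Multistage games with a reward for stealthiness}

Up to a constant per step, the reward in \cite[Section 4.1]{UL17} is the switching cost $g(a,s)=\tau(1-\delta_{a,s})$ with $\tau>0$. Here $\tilde g_1=\min_a\tilde g_a$, so Theorem~\ref{thm.far} gives no region and a separate argument is needed. Let $X_T^{(s)}$ denote $X_T$ computed with $q_s$ in place of $q_1$, and let $X^{(s)}=X^{(s)}_\infty$ be its limit.

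\begin{theorem}\label{thm.stealth}
Let Assumption~\ref{A3} hold with this switching cost. Let $s\ne1$ and $2\le T\le\infty$, with (\ref{MARE}) solvable if $T=\infty$. The first stage game has the following properties.
\begin{enumerate}[(i)]
\item At every state, some optimal vector is supported on $\{1,s\}$.
\item Let $K_Tx\ne0$. There is $\bar\lambda\in(0,\infty)$ such that action 1 is optimal at $\lambda x$, $\lambda\ge0$, exactly when $\lambda\ge\bar\lambda$. Either all mixtures of $1$ and $s$ are optimal at $\bar\lambda x$, or randomization is forced for all $\lambda$ in a nonempty interval $(\lambda_0,\bar\lambda)$. The latter holds if $y=(A+BK_T)x$ lies in the range of $B$ and
\begin{equation}\label{nondeg}
q_s\,y'X^{(s)}_{T-1}y>q_1\,y'X_{T-1}y .
\end{equation}
\item If $n=m=1$ and $AB\ne0$, the randomization region has the form $\{\underline x<|x|<\bar x\}$. For $T=\infty$ it is nonempty if $|A|<1$ and empty if $|A|=1$.
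\end{enumerate}
\end{theorem}

In particular, a non-pure saddle point in the sense of \cite{UL17} exists on every ray with $K_Tx\ne0$, for all these horizons and any number of inputs.

\section{Discussion and conclusions}\label{sec.concl}

For priced channels and the smooth costs of Theorem~\ref{thm.main}, the randomization found in \cite{UL17} occurs at every stage of every finite horizon game in which the worst channel costs more than some other. In linear-quadratic games with a finite value, it survives the infinite horizon limit for almost all data with $m<n$. These statements concern the game started at a given time and state. We do not claim that every trajectory enters a randomization region.

Three cases are not fully classified here. For general transition matrices $P^t(a)$, we have only the criterion of Lemma~\ref{lem.kkt}. For $T=\infty$, we have not characterized the plants outside Assumption~\ref{A4} that behave as in Proposition~\ref{prop.lock}. For the switching cost, (\ref{nondeg}) is only a sufficient condition for forced randomization.

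\section{Appendix}\label{sec.app}

\subsection{Standard facts}

\begin{description}
\item[(C)] Finite convex functions that converge pointwise on $\R^m$ to a finite limit converge locally uniformly \cite[Theorem 10.8]{Rock}. If the limit is strictly convex and coercive, their minima and minimizers converge too, as one sees by comparing values on a small sphere around its minimizer.

\item[(D)] Danskin's theorem \cite{Danskin}, \cite[Chapter D]{HUL}. Let $f(x,w)$ be continuous, with $w$ in a compact set. If $\nabla_xf$ is continuous and the maximizer (or minimizer) $w(x)$ is unique, then $w(x)$ is continuous and the optimal value has gradient $\nabla_xf(x,w(x))$. If $f$ is only convex in $x$, a directional derivative of $\max_wf$ is the largest directional derivative of $f(\cdot,w)$ over the maximizers $w$.

\item[(M)] Let $f$ be convex and $r$ strictly convex on $\R$, both minimized at $0$. For $\zeta\ge0$, let $y(\zeta)$ minimize $r(y-\zeta)+f(y)$. Then $0\le y\le\zeta$, and both $y$ and $\zeta-y$ are nondecreasing in $\zeta$. Indeed, in either variable the objective has decreasing differences with $\zeta$ and a unique minimizer. Consequently $f(\zeta)-f(y(\zeta))$ is nondecreasing, and it is strictly increasing if $f$ is strictly convex.
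\end{description}

\subsection{Proof of Lemma~\ref{lem.env}}

(i) Comparison with $u=0$ gives $r(u(x,\pi))\le\pi d(x,\pi)\le V(Ax)-\inf V$. So the minimizers are locally bounded and, being unique, continuous. It also gives $d\ge0$, with $u=0$ and $d=0$ when $\pi=0$. The function $\Psi(x,\cdot)$ is a minimum of affine functions, hence concave, and by (D) its derivative is $-d$. Thus $d$ is nondecreasing in $\pi$.

Suppose $d(x,\pi)=d(x,\tilde\pi)$ with $\pi\ne\tilde\pi$. Testing each minimizer in the other problem shows that they have the same value of $r$. Each therefore solves both problems, and they coincide. Call this point $u$. In the differentiable case,
\[
\nabla r(u)+\pi B'\nabla V(Ax+Bu)=0=\nabla r(u)+\tilde\pi B'\nabla V(Ax+Bu).
\]
Hence $\nabla r(u)=0$, so $u=0$ and $d(x,\pi)=0$.

(ii) A vector $p$ guarantees $\ell(x)+\Psi(x,p'q)-p'g$. If $p'q>\pi_k$, channel $a_k$ guarantees at least as much, because $\Psi$ is nonincreasing in $\pi$ and $a_k$ is cheapest. If $p'q\le\pi_k$, then $p'g\ge\gamma(p'q)$, with equality for mixtures of neighbouring efficient channels. With Lemma~\ref{lem.kkt} this gives the value and the optimal mixture. The controller's optimal input is a best response to that mixture, so it is $u(x,\pi)$.

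(iii) The maximizers of $\Psi-\gamma$ form a closed interval $I$. By the proof of (ii), some action is optimal if and only if $I$ contains some $\pi_j$. Otherwise $I\subset(\pi_j,\pi_{j+1})$ for some $j$, and every optimal $p$ has $p'q\in I$. On $[\pi_j,\pi_{j+1}]$ the concave function $\Psi-\gamma$ has the continuous derivative $\theta_j-d$. The inclusion is therefore equivalent to (\ref{crit}), and then $d=\theta_j$ on $I$.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm.main}}

(i) The function $V_T=\ell_T$ is continuously differentiable. Suppose $V=V_{t+1}$ is. If there were two maximizers, $\Psi(x,\cdot)-\gamma$ would be constant on an open subinterval of some $[\pi_j,\pi_{j+1}]$. There $d(x,\cdot)=\theta_j>0$, contrary to Lemma~\ref{lem.env}(i). So $\pi^*(x)$ is unique. By (D),
\[
\nabla_x\Psi(x,\pi)=A'\big[\pi\nabla V(Ax+Bu(x,\pi))+(1-\pi)\nabla V(Ax)\big],
\]
which is continuous in $(x,\pi)$. Applying (D) to the maximum over $\pi$ shows that $\pi^*$ is continuous and $V_t$ is continuously differentiable. This completes the induction.

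(ii) We first check that
\begin{equation}\label{lower}
V_t(x)\ge\ell_t(x)+V_t(0).
\end{equation}
This holds for $t=T$. If it holds for $t+1$, then $V_t(x)\ge\ell_t(x)-\min_ag_a^t+V_{t+1}(0)$, and the input $u=0$ gives equality at $x=0$. This proves (\ref{lower}). In particular $V$ is minimized at $0$, so $d(0,\cdot)=0$ and $\pi^*(0)=\pi_k$.

Choose $\hat x,v$ with $A\hat x=Bv\ne0$. For $\pi>0$ and $\lambda\ge1$, compare $u(\lambda\hat x,\pi)$ with $-v$ and use convexity:
\[
d(\lambda\hat x,\pi)+\frac{r(-v)}{\pi}\ \ge\ V(\lambda Bv)-V((\lambda-1)Bv)\ \ge\ \frac{V(\lambda Bv)-V(0)}{\lambda}.
\]
The right side tends to infinity by (\ref{lower}) and Assumption~\ref{A2}. For $\pi\in(\pi_1,\pi_k]$ and large $\lambda$ we thus have $d(\lambda\hat x,\pi)>\theta_1$, and so $\pi^*(\lambda\hat x)<\pi$. By continuity, $\pi^*$ takes the value $\pi$ on this ray.

(iii) This follows from (i), (ii) and the proof of Lemma~\ref{lem.env}(iii).

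(iv) The matrix $A$ maps the line onto $\{z_0+\zeta B\}$, where by (\ref{lower}) we may take $z_0$ to minimize $V$ on this set. At $\zeta=0$ we have $d=0$ and $\pi^*=\pi_k$. By (M), for each $\pi$ the damage $d$ is nondecreasing as $\zeta$ moves away from $0$ in either direction. If $d(\tilde x,\cdot)\ge d(x,\cdot)$, then $\Psi(\tilde x,\cdot)-\Psi(x,\cdot)$ is nonincreasing. Uniqueness of the maximizers then gives $\pi^*(\tilde x)\le\pi^*(x)$.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm.inf}}

Let $\bar g=\max_{a,s}g(a,s)$. The quantity $W_T(x)$ is the optimal cost over channel 1, and $K_Tx$ is the optimal first input. Hence
\[
\Delta_T(x):=W_{T-1}(Ax)-W_{T-1}(Ax+BK_Tx)\ge x'K_T'RK_Tx/q_1 .
\]
For $u=K_Tx$ and any channel $a$,
\begin{multline}\label{robust}
x'Qx+u'Ru+q_aW_{T-1}(Ax+Bu)+(1-q_a)W_{T-1}(Ax)\\
=W_T(x)-(q_a-q_1)\Delta_T(x).
\end{multline}
These gains therefore cost at most $W_T$ against any jammer. Since the jammer may always use channel 1,
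\begin{equation}\label{sandwich}
W_T(x)-T\bar g\le V^T(x,s)\le W_T(x).
\end{equation}

\emph{Necessity. }
If (\ref{MARE}) has no solution, the increasing sequence $X_T$ is unbounded. Let $x^t=\Phi_tx^0$ be the optimal trajectory over channel 1 with horizon $T$. If $\E\,\mathrm{tr}(\Phi_t'\Phi_t)<1$ for some $t<T$, repeating the first $t$ gains periodically would give a finite infinite horizon cost, and this would bound the sequence. Hence $\mathrm{tr}X_T\ge T\lambda_{\min}(Q)$. Sum (\ref{sandwich}) over the multiples $\lambda e_i$ of the standard basis vectors. For large $\lambda$ this gives $\sum_iV^\infty(\lambda e_i,s)=\infty$.

\emph{Sufficiency and (i). }
Let $X$ solve (\ref{MARE}), and choose $\epsilon\in(0,1)$ with $Q\succeq\epsilon X$. We use the value iteration argument of \cite{LR}. The map $\Ric$ is monotone, and $\Ric(\alpha X)\succeq\alpha X+(1-\alpha)Q$ for $\alpha\in[0,1]$. By induction,
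\[
\big(1-(1-\epsilon)^T\big)X\preceq X_T\preceq X .
\]
So $X_T\to X$ and $V^\infty\le W$. Taking $T$ of order $\log(2+\|x\|)$ in (\ref{sandwich}) gives (\ref{log}). Fact (C) allows passage to the limit in (\ref{HJBI}). Identity (\ref{robust}) also holds in the limit, with $\Delta=\lim\Delta_T$.

\emph{Blind strategies. }
We use the sequence form of a game tree \cite{vS}. A record is a word $\omega=(a^0,b^0,\dots,a^{t-1},b^{t-1})$. Blind strategies correspond to the set $\mathcal M$ of nonnegative functions $\mu$ on records with
\[
\mu(\emptyset)=1,\quad\sum_{a,b}\mu(\omega,a,b)=\mu(\omega),\quad(1-q_a)\mu(\omega,a,1)=q_a\mu(\omega,a,0).
\]
Here $\mu(\omega)$ is the probability of $\omega$. The set $\mathcal M$ is convex, and it is compact and metrizable under pointwise convergence.

Given the initial pair, a controller strategy is a family of inputs $(u_\omega)$. Against such a family, every jammer strategy produces a law in $\mathcal M$. For finite $T$ the payoff is continuous, convex in $(u_\omega)$ and affine in $\mu$. Since $\mathcal M$ is compact, the minimax theorem \cite{Sion} lets us exchange the minimum and the maximum.

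For fixed $\mu$, the least expected quadratic cost is a quadratic form $x'\Pi_T^\mu x$, and (\ref{robust}) gives $0\preceq\Pi^\mu_T\preceq X_T$. Let $G^\mu_T(s)\ge0$ be the jammer's expected cost. Then
\begin{equation}\label{rep}
V^T(x,s)=\max_{\mu\in\mathcal M}\big[x'\Pi_T^\mu x-G_T^\mu(s)\big].
\end{equation}

We extend (\ref{rep}) to $T=\infty$, with the increasing limits $\Pi^\mu\preceq X$ and $G^\mu\le\infty$. Under the best response to $\mu$ with horizon $T$, some $t<T$ has $\E[(x^t)'Qx^t]\le W(x)/T$. Switch to $u=Kx$ from that time on. By (\ref{robust}) the remaining cost is at most $\E W(x^t)$, so
\[
\Pi_T^\mu\preceq\Pi^\mu\preceq\Pi_T^\mu+X/(\epsilon T).
\]
Each $x'\Pi^\mu_Tx$ is an infimum of continuous functions of $\mu$. The uniform limit $x'\Pi^\mu x$ is therefore upper semicontinuous. As $G^\mu$ is lower semicontinuous, $x'\Pi^\mu x-G^\mu(s)$ attains its maximum. Letting $T\to\infty$ in (\ref{rep}) shows that this maximum is at most $V^\infty$. It is at least every $V^T$, because a maximizer in (\ref{rep}) can be continued with actions of zero cost. So (\ref{rep}) holds for $T=\infty$.

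\emph{Parts (ii) and (iii). }
Iterate the stationary equation and use $V^\infty\ge0$. This shows that the stationary minimizer keeps every finite horizon payoff at most $V^\infty$. A maximizer $\mu$ in (\ref{rep}) with $T=\infty$ has $G^\mu\le x'\Pi^\mu x\le W(x)$, and guarantees $x'\Pi^\mu x-G^\mu=V^\infty$ against every controller. The pair is thus a saddle point, and its quadratic cost is $V^\infty+G^\mu\le W(x)$.\hfill$\Box$

\subsection{Proof of Proposition~\ref{prop.lock}}

Since $V^1=x^2$, Theorem~\ref{thm.main} gives the claim for finite $T\ge2$. Let $T=\infty$ and $V=V^\infty$, and note that $\theta_1=1$.

\emph{Choice of parameters. }
Equation (\ref{MARE}) reads
\[
\big(1-16(1-q_1)\big)X=1+\frac{16Rq_1X}{R+q_1X}.
\]
For $q_1>15/16$ it has a unique positive solution, continuous in $(q_1,R)$. With $q_2$ in place of $q_1$ it gives $2<X^{(2)}<34$ for $R\le1$. Take $\delta$ so small that $q_1>15/16$ and $X\le\frac32X^{(2)}$ for all $R\in[1/100,1]$.

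By (\ref{rep}), $V$ is a convex function of $x^2$. Also $X^{(2)}x^2\le V\le Xx^2$, because channel 2 is free. For $x>0$ let $\rho(x)$ be the right derivative of $V$ with respect to $x^2$. It is nondecreasing, with values in $[X^{(2)},X]$. For $y=4x+u(x,\pi)$ and $\kappa=y/x$, the optimality condition is
\begin{equation}\label{foc}
\pi\rho(y-)\le R(4/\kappa-1)\le\pi\rho(y).
\end{equation}
For $\pi\in[q_1,q_2]$ this gives $0<\kappa<2$. It also gives $\kappa<1/16$ when $R=1/100$, and $\kappa>1/16$ when $R=1$.

The function $V$ is strictly convex, so by (M) the damage $d(\cdot,q_i)$ increases strictly from $0$ to $\infty$. Define $x_i>0$ by $d(x_i,q_i)=1$, and let $y_i,\kappa_i$ be the corresponding values of $y,\kappa$. By Lemma~\ref{lem.env}, the randomization region is $\{x_2<|x|<x_1\}$. From $12X^{(2)}x_1^2\le1\le16Xx_2^2$ we get $x_1<4x_2$.

Multiplying $R$ by $\alpha\ge1$ multiplies each $\Pi^\mu$ by a factor in $[1,\alpha]$. So $V$ depends continuously on $R$, and by (C) and strict monotonicity so do $x_2$ and $y_2$. Choose $R$ so that $\kappa_2=1/16$.

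\emph{The region is empty. }
Let $\pi(x)$ be the least optimal delivery probability at $x>0$. Let $\kappa(x)$ be the ratio produced by the optimal input, which is the same for all optimal probabilities. Applying (D) to Lemma~\ref{lem.env}(ii) gives
\begin{equation}\label{slope}
\rho(x)=1+4R\big(4-\kappa(x)\big)+16\big(1-\pi(x)\big)\rho(4x).
\end{equation}

Suppose $x_1>x_2$. Then $\pi(x_1)=q_1$ and $\eta:=\pi(x_2)-q_1>0$. The function $V(4x)-V(x/16)$ is strictly increasing and equals $1$ at $x_2$, so $y_1>x_1/16$. Put $c_i=R(4/\kappa_i-1)$. By (\ref{foc}),
\begin{equation}\label{chain}
q_1\rho(x_2/16)\le q_1\rho(x_1/16)\le c_1<c_2\le(q_1+\eta)\rho(x_2/16).
\end{equation}
Hence $4R(\kappa_1-\kappa_2)=\kappa_1\kappa_2(c_2-c_1)\le\eta X/8$, and (\ref{slope}) yields
\[
\rho(x_1)-\rho(x_2)\ge16\eta X^{(2)}-\eta X/8\ge10\eta X .
\]
On $(0,x_2)$ we have $\pi(x)=q_2$, and $\kappa(x)$ is nonincreasing by (M) and (\ref{foc}). For $0<x<\tilde x<x_2$, equation (\ref{slope}) therefore gives
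\[
\rho(\tilde x)-\rho(x)\ge\tfrac12\big(\rho(4\tilde x)-\rho(4x)\big).
\]
Since $x_1/4<x_2$, we may apply this twice, and obtain $\rho(x_1/16)-\rho(x_2/16)\ge\frac52\eta X$. But (\ref{chain}) bounds the same difference by $\eta X/q_1<2\eta X$. This contradiction shows that the region is empty.\hfill$\Box$

\subsection{Proof of Lemma~\ref{lem.generic}}

Regard $(A,B,R,X)$, with $R,X\succ0$, as free parameters. For a product $\Phi$ with a fixed pattern of $i\ge0$ factors, the matrix
\[
M_\Phi=\begin{bmatrix}B'XA\\ B'XA\Phi A\end{bmatrix}
\]
is rational in these parameters. If its rank exceeds $m$, then $K\Phi A$ does not vanish identically on $\ker K$.

Take $X=I$, $A=\mathrm{diag}(1,\dots,n)$, and $B$ of rank $m$ with first column $(1,\dots,1)'$. Let $R=\alpha I$ with $\alpha\to\infty$, so that $K\to0$ and $\Phi\to A^i$. The limit of $M_\Phi$ has the rank of $[B\ \ A^{i+1}B]$. This rank exceeds $m$, because the first column of $B$ is a cyclic vector for $A^{i+1}$ and $m<n$. Some minor of $M_\Phi$ of order $m+1$ is thus a nonzero rational function.

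There are countably many patterns, so outside a null set all $M_\Phi$ have rank above $m$. Then $x_\circ$ exists, since $\ker K$ is not a countable union of proper subspaces. Finally, (\ref{MARE}) expresses $Q$ as a smooth function of $(A,B,R,X)$. The map $(A,B,R,X)\mapsto(A,B,Q,R)$ is smooth between spaces of equal dimension, and so it takes null sets to null sets.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm.far}}

Write $V=V^\infty$ and $z=Ax_\circ$. Since $Kx_\circ=0$, we have $B'Xz=0$. Put $\Xi^\mu=X-\Pi^\mu$, so that $0\preceq\Xi^\mu\preceq X$. By (\ref{rep}) and (\ref{log}),
\begin{equation}\label{F}
F(y):=W(y)-V(y,1)=\min_\mu\big[y'\Xi^\mu y+G^\mu(1)\big]\le C\log(2+\|y\|).
\end{equation}
This bound is not enough by itself, because $F$ may be unbounded while the stage game depends on differences of order one. We show that $F$ is almost constant on suitable distant balls.

\emph{Step 1: if $y_\nu=\lambda_\nu z+O(1)$ with $\lambda_\nu\to\infty$, and $\mu_\nu$ attains the minimum in (\ref{F}) at $y_\nu$, then $\Xi^{\mu_\nu}\to0$.}

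By (\ref{F}), $z'\Xi^{\mu_\nu}z\to0$. By upper semicontinuity, any limit point $\mu$ has $z'\Pi^\mu z=W(z)$. Apply the feedback $u=Kx$ from $x^0=z$. Then (\ref{robust}) gives
\[
z'\Pi^\mu z\le W(z)-\E_\mu\sum_{t\ge0}(q_{a^t}-q_1)\Delta(x^t).
\]
By Assumption~\ref{A4}, $Kx^t\ne0$ on every record, so $\Delta(x^t)>0$. Hence $\mu$ is the law $\mu^1$ that always uses channel 1, and $\mu_\nu\to\mu^1$.

Fix $T<\infty$ and $\alpha\in(0,1)$. For large $\nu$ we have $\mu_\nu\ge\alpha\mu^1$ on all records of length at most $T$. The stage costs are nonnegative, so $\Pi^{\mu_\nu}\succeq\alpha X_T$. Letting $T\to\infty$ and $\alpha\to1$ proves the claim.

\emph{Step 2: there are $\lambda_\nu\to\infty$ with $F(\lambda_\nu z+w)-F(\lambda_\nu z)\to0$ for every $w\in\R^n$.}

Fix $L>0$, and let $f_i$ be the minimum of $F$ on the ball $\mathcal B_i$ with centre $2^iz$ and radius $L$. By (\ref{F}), $0\le f_i=O(i)$. So there is a constant $C_1$ with $f_i-f_{i-1}\le C_1$ for infinitely many $i$.

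For such $i$, let $y$ minimize $F$ on $\mathcal B_i$. Let $\mu$ attain the minimum in (\ref{F}) at $y$, and write $\Xi=\Xi^\mu$. Since $y/2\in\mathcal B_{i-1}$,
\[
f_{i-1}\le\tfrac14y'\Xi y+G^\mu(1)=f_i-\tfrac34y'\Xi y .
\]
Thus $y'\Xi y\le\frac43C_1$. For $y+w\in\mathcal B_i$, using the same $\mu$ in (\ref{F}) gives
\[
0\le F(y+w)-F(y)\le2w'\Xi y+w'\Xi w\le4L\sqrt{\tfrac43C_1\|\Xi\|}+4L^2\|\Xi\| .
\]
By Step 1, the right side tends to zero along these $i$. For $L=\nu$, choose $\lambda_\nu=2^i\ge\nu$ for which it is at most $1/\nu$. We use this sequence from now on.

\emph{Step 3: if $y_\nu=\lambda_\nu z+O(1)$, then for large $\nu$ and all $a$,}
\begin{equation}\label{offset}
V(y_\nu,a)=V(y_\nu,1)+g(1,1)-g(1,a).
\end{equation}

Let $h_c$, $c\in\mathcal A$, be the stage payoffs at $(y_\nu,a)$. By (\ref{log}),
\[
\lambda_\nu^{-2}h_c(\lambda_\nu u)\to z'Qz+u'Ru+q_cW(Az+Bu)+(1-q_c)W(Az).
\]
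By (C), the rescaled minimizer of $h_1$ tends to $Kz$. At $Kz$, the limit for $c=1$ exceeds that for any other $c$ by $(q_c-q_1)\Delta(z)>0$. So for large $\nu$ action 1 is optimal, and $V(y_\nu,a)=\min_uh_1(u)$. The regime $a$ enters $h_1$ only through $-g(1,a)$, which proves (\ref{offset}).

\emph{Step 4: the limiting stage game.}

Consider the stage game at $(x_\nu,s)$, where $x_\nu=\lambda_\nu x_\circ+e$. Subtract the constant $x_\nu'Qx_\nu+V(Ax_\nu,1)+g(1,1)$ from all its payoffs. By (\ref{offset}), for fixed $u$ and large $\nu$ the payoff of action $a$ becomes
\[
u'Ru-\tilde g_a-q_a\big[V(Ax_\nu,1)-V(Ax_\nu+Bu,1)\big].
\]
By Step 2 and $B'Xz=0$, the bracket tends to $W(Ae)-W(Ae+Bu)$. Up to a constant, the limit is the priced stage game at $e$ with continuation $W$ and prices $\tilde g$.

Under (\ref{slab}), Lemma~\ref{lem.env} gives $\max_a\min_uh_a<\min_u\max_ah_a$ in the limiting game. By (C), this strict inequality holds for large $\nu$, and the optimal inputs converge. Any limit point of optimal vectors is optimal in the limiting game. By Lemma~\ref{lem.env}, its delivery probability is the unique solution $\pi$ of $d^0(e,\pi)=\theta_j$, and the limiting input is $u^0(e,\pi)$.

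Finally, let $k\ge2$, and let $E$ be the open set of $e$ satisfying (\ref{slab}) with $j=1$. Since $K\ne0$, Lemma~\ref{lem.env}(i) gives some $e$ with $0<d^0(e,\pi_1)<d^0(e,\pi_2)$. A multiple of this $e$ lies in $E$. The set $E$ is invariant under translation along $x_\circ$, so it has infinite measure. By Fatou's lemma, the measure of
\[
\{e\in E:\ \text{randomization is forced at }(\lambda_\nu x_\circ+e,s)\}
\]
tends to infinity. This proves the last claim.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm.stealth}}

The jammer may move to channel 1 and stay there, or stay where it is. With (\ref{sandwich}) this gives, for all $a$ and $T$,
\begin{equation}\label{tau}
\max\{W_T(x)-\tau,\ x'X_T^{(a)}x\}\le V^T(x,a)\le W_T(x)=V^T(x,1).
\end{equation}
Put $D_T=V^T(\cdot,s)-W_T+\tau\ge0$. By (\ref{rep}) and $\Pi_T^\mu\preceq X_T$, the function $D_T(\lambda x)$ is nonincreasing in $\lambda\ge0$. Write $V_+=V^{T-1}(\cdot,s)$ and $W_+=W_{T-1}$.

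(i) Let $(u,p)$ be a saddle point of the stage game restricted to $\{1,s\}$. Put $z=Ax$ and $y=z+Bu$. It suffices to show that $h_a(u)\le\max\{h_1(u),h_s(u)\}$ for $a\notin\{1,s\}$.

If $W_+(y)\le W_+(z)$, then (\ref{tau}) gives $h_a(u)\le h_1(u)$. Suppose $W_+(y)>W_+(z)$. Against $p$, the input $u$ does at least as well as $0$, so $V_+(y)\le V_+(z)$. By (\ref{tau}),
\[
h_a(u)\le x'Qx+u'Ru+q_a\big(W_+(y)-\tau\big)+(1-q_a)\big(W_+(z)-\tau\big).
\]
If $q_a<q_s$, replace first $q_a$ by $q_s$ and then $W_+-\tau$ by $V_+$. If $q_a>q_s$, make these replacements in the opposite order. No replacement decreases the right side, and the result is $h_s(u)$.

(ii) The payoff $h_1$ has minimum $W_T(x)-\tau$, attained only at $K_Tx$. When $K_Tx\ne0$, (\ref{robust}) and (\ref{tau}) give $h_a(K_Tx)<\min_uh_1(u)$ for $a\notin\{1,s\}$, so these actions are not optimal. Action 1 is optimal exactly when $D_T(x)=0$, or equivalently when $h_s(K_Tx)\le h_1(K_Tx)$.

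At the state $\lambda x$ and input $\lambda K_Tx$ we have
\[
h_s-h_1\le\tau-\lambda^2(q_s-q_1)\Delta_T(x),
\]
which is negative for large $\lambda$. Since $D_T(0)=\tau$ and $D_T$ is continuous and nonincreasing along the ray, $\bar\lambda$ exists. By continuity, $h_s=h_1$ at the state $\bar\lambda x$ and input $\bar u=\bar\lambda K_Tx$.

If $\bar u$ minimizes $h_s$, all mixtures of $1$ and $s$ are optimal by Lemma~\ref{lem.kkt}. Otherwise $\min_uh_s<V^T$ at $\bar\lambda x$, and hence nearby. No action is then optimal for $\lambda$ slightly below $\bar\lambda$.

To prove the last claim, rescale $x$ so that $\bar\lambda=1$. If $\bar u$ minimizes both $h_s$ and $h_1$, then $q_sB'\xi=2q_1B'X_{T-1}y$ for some $\xi\in\partial V_+(y)$. For $y$ in the range of $B$, this gives $q_sy'\xi=2q_1y'X_{T-1}y$. By (\ref{rep}), $V_+(\alpha y)\le\alpha^2V_+(y)$ for $0\le\alpha<1$. Combine this with the subgradient inequality and let $\alpha\to1$. With (\ref{tau}) we obtain
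\[
y'\xi\ge2V_+(y)\ge2y'X^{(s)}_{T-1}y ,
\]
which contradicts (\ref{nondeg}).

(iii) By symmetry assume $z=Ax\ge0$. Let $u_s$ minimize $h_s$, and put $y=z+Bu_s$. By (M), $0\le y\le z$, so $h_a(u_s)\le h_1(u_s)$ for $a\ne s$. Action $s$ is therefore optimal exactly when
\begin{align*}
h_s(u_s)-h_1(u_s)&=q_sD_{T-1}(y)+(1-q_s)D_{T-1}(z)\\
&\quad-(q_s-q_1)X_{T-1}(z-y)(z+y)
\end{align*}
is nonnegative. By (M), this continuous expression is nonincreasing in $z$, and it equals $\tau$ at $z=0$. So action $s$ is optimal on a set $\{|x|\le\underline x\}$. By (ii), action 1 is optimal on a set $\{|x|\ge\bar x\}$, and no other action is optimal at $x\ne0$. This gives the form of the region.

Let $T=\infty$. By the scalar Riccati equation, $Y_a=q_aX^{(a)}$ satisfies
\[
A^2+\frac{1-A^2}{q_a}=\frac{Q}{Y_a}+\frac{A^2R}{R+B^2Y_a}.
\]
The right side is strictly decreasing in $Y_a$. If $|A|<1$, then $Y_s>Y_1$. As $A+BK\ne0$, condition (\ref{nondeg}) holds, and the region is nonempty.

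If $|A|=1$, all $Y_a$ coincide. All channels then have the same optimal gain $K$, and $|x^t|$ never increases under $u=Kx$. Put
\[
U(x,a)=X^{(a)}x^2+\max\{0,(X-X^{(a)})x^2-\tau\}\le W(x).
\]
With continuation $U$ and input $Kx$, staying in regime $a$ yields at most $U(x,a)$. Switching yields at most $Xx^2-\tau\le U(x,a)$. By induction on the horizon, $V^\infty\le U$. On the other hand, $\min_uh_s\ge X^{(s)}x^2$ and $\min_uh_1=Xx^2-\tau$. One of these two actions therefore guarantees $U(x,s)$ and is optimal.\hfill$\Box$

\end{document}
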